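# The Exact Sure Screening Boundary of DPD-SIS over a Range of Tuning Parameters in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

DPD-SIS ranks covariates by marginal minimum density power divergence slopes with a robustness parameter $\alpha>0$. Pooling the selections from several values of $\alpha$ has been suggested as a safeguard against missed variables. We determine what pooling can guarantee in the normal linear model when the active covariates have covariance at least $n^{-\kappa}$, in absolute value, with the response. We assume $\log p\sim n^{1-2\rho}$, sub-exponential covariates whose covariance matrix has bounded eigenvalues, and a linear predictor $U$ with $E\exp(m|U|^\tau)$ bounded, $1\le\tau<2$.

For tuning ranges starting at $u(\log n)^{1-2/\tau}$ we find an explicit critical exponent $\kappa^*(u)\in(0,\rho)$. If $\kappa>\kappa^*(u)$, an active covariate can rank below $\sqrt p$ inactive ones at every $\alpha$ in the range, on clean data with uncorrelated covariates. If $\kappa<\kappa^*(u)$, pooling over a fine grid of small values of $\alpha$ retains all active covariates in a list of size at most $n^{2\rho}$, even when $n^{1-\rho}$ responses are corrupted. In particular, no fixed compact range of positive $\alpha$ gives sure screening over this class for any $\kappa>0$.

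## 1. Introduction

When the number $p$ of covariates grows exponentially with the sample size $n$, a regression analysis usually begins by discarding most of them. Let us consider the normal linear model
$$
Y=\beta_{00}+U+Z,\qquad U=\sum_{j=1}^p\beta_{0j}X_j, \tag{1}
$$
where $Z\sim N(0,1)$ is independent of the covariates. The active set is $\mathcal M_0=\{j\ge1:\beta_{0j}\ne0\}$. Sure independence screening (SIS) keeps the covariates with the largest marginal slopes (Fan and Lv, 2008; Fan and Song, 2010). Its guarantee of retaining $\mathcal M_0$ rests on the signal condition $\min_{j\in\mathcal M_0}|\mathrm{Cov}(Y,X_j)|\ge n^{-\kappa}$.

To protect SIS from outliers, Ghosh and Thoresen (2021) estimated the marginal slopes by the minimum density power divergence estimator (MDPDE) of Basu et al. (1998). Ghosh, Ponzi, Sandanger and Thoresen (2023), hereafter GPST, extended this DPD-SIS to generalized linear models. They stated that, for every fixed $\alpha>0$, it screens surely under the same covariance condition. In their Section 6.4 they also suggest taking the union of the sets selected at several values of $\alpha$. The method has since been carried to linear mixed models (Ghosh and Thoresen, 2026).

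The marginal models are misspecified, however, so the target of the marginal MDPDE depends on $\alpha$. For Huber-type estimators, such bias is handled by letting one robustification parameter diverge (Fan et al., 2017; Sun et al., 2020), and Ma et al. (2022) use this device for screening. We show that the same device is expensive for DPD-SIS: a single $\alpha$ must be $O(n^{-\kappa})$. In particular, the fixed-$\alpha$ statement of GPST does not hold. This leaves the question of how much the union over $\alpha$ can recover. To our knowledge, no guarantee or lower bound for the union is available.

We answer this question exactly. Under the tail condition that GPST place on the linear predictor, the union needs to reach down only to $\alpha$ of order $1/\log n$, and it cannot stop earlier. On that scale we compute the critical signal exponent and prove matching upper and lower bounds. The lower bound also covers data-driven choices of $\alpha$ within the range, even if they differ between covariates.

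The proof treats the covariance as the value at $\alpha=0$ of a function observed with error at positive $\alpha$. Power laws for such extrapolation are known in other function classes (Demanet and Townsend, 2019; Batenkov et al., 2019; Grabovsky and Hovsepyan, 2018; Brown and Grabovsky, 2024). Here the function is a Laplace transform of a signed measure, and the target lies on the boundary of its half-plane of analyticity. We use standard tools of weighted potential theory (Saff and Totik, 1997). The Green kernel that arises, and its inversion by an Abel transform, are familiar from Lax and Levermore (1983). All proofs are given in the Appendices.

## 2. DPD-SIS over a Set of Tuning Parameters

Let $(y_i,\boldsymbol x_i)$, $i\le n$, be IID from (1). Up to an increasing affine map, the DPD loss and its derivative are
$$
\ell_\alpha(r)=\frac{1-e^{-\alpha r^2/2}}{\alpha},\qquad \psi_\alpha(r)=re^{-\alpha r^2/2},
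$$
with $\ell_0(r)=r^2/2$. As in Section 3.2 of GPST, we minimize over $\mathcal B=[-B,B]^2$. Write $\widehat\beta_j^\alpha$ for the slope $b$ of any minimizer of $\sum_i\ell_\alpha(y_i-a-bx_{ij})$, and $\beta_j^\alpha$ for its population version. For a tuning set $A$ and a threshold $\gamma$, the pooled selection is
$$
\widehat{\mathcal M}_A(\gamma)=\bigcup_{\alpha\in A}\{j:|\widehat\beta_j^\alpha|\ge\gamma\}.
$$
One may instead pool the lists of the $d$ highest-ranked covariates.

Fix $\rho\in(0,1/2)$ and let $p=\lceil\exp(n^{1-2\rho})\rceil$, so that the noise level $\sqrt{\log p/n}$ is asymptotic to $n^{-\rho}$. Fix also $m>0$ and $\tau\in[1,2)$. For $\kappa>0$, let $\mathcal P_n(\kappa)$ be the class of models (1) satisfying the following assumptions, where $\Sigma$ is the covariance matrix of the covariates.

- **(C1)** $EX_j=0$, $EX_j^2=1$ and $Ee^{|X_j|/K}\le K$ for all $j$, and $\Lambda_{\max}(\Sigma)\le K$.
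- **(C2)** $|\beta_{00}|\le K$ and $E\exp(m|U|^\tau)\le K$.
- **(C3)** $|\mathrm{Cov}(Y,X_j)|\ge n^{-\kappa}$ for all $j\in\mathcal M_0$.

Here $K$ is any constant large enough in terms of $(m,\tau)$, and $B$ is any constant large enough in terms of $(m,\tau,K)$. In model (1), the moment condition in Assumption (A5) of GPST is (C2) with $\tau=1$ and $m=m_3$, up to the value of $K$.

Throughout, $L=\log n$, and $c,C$ denote positive constants that do not depend on $n$, on $j$ or on the model.

## 3. Limits of the Sure Screening Property

### 3.1 Population level results

We begin with a fixed number of tuning values.

**Theorem 3.1.** *Fix $k\ge1$.*

*(a) For any $\alpha_1,\dots,\alpha_k>0$ there is a model satisfying (C1)–(C2), with bounded covariates, $\Sigma=I$ and $\mathcal M_0=\{1,2\}$, such that*
$$
\mathrm{Cov}(Y,X_1)\ge c\prod_{i=1}^k\min(\alpha_i,1),\qquad \beta_1^{\alpha_1}=\dots=\beta_1^{\alpha_k}=0 .
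$$

*(b) Under (C1)–(C2), for all sufficiently small $\alpha>0$ and all $j$,*
$$
|\mathrm{Cov}(Y,X_j)|\le C\Big(\max_{1\le i\le k}|\beta_j^{i\alpha}|+\alpha^k\Big).
$$

*The constants do not depend on the tuning values.*

Thus $k$ tuning values can detect every covariance of size $n^{-\kappa}$ only if the smallest is $O(n^{-\kappa/k})$, and this order suffices.

Part (a) with $k=1$ is a counterexample to Theorems 3.1 and 3.2 of GPST, on which their sure screening theorem is built. Their proof of the first invokes Fisher consistency, which needs a correctly specified marginal model. Their proof of the second treats the quantity $B_\alpha(\beta_{j0}^{M\alpha})$ as a constant, although for $\alpha>0$ it depends on $U$.

Now allow arbitrarily many tuning values. Let $\Theta$ be uniform on $(0,\pi/2)$. For $u>0$ and $w\ge0$, put
$$
Q(w)=m(2w)^{\tau/2},\qquad S(w)=\frac\pi2uw+\frac{Q(w)}{E\sin^{\tau/2}\Theta},
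$$
and define
$$
J(w)=E\min\{\rho,\,S(w\sin\Theta)\}-uw,\qquad \kappa^*(u)=\max_{w\ge0}J(w). \tag{2}
$$
Let $\bar w=S^{-1}(\rho)$. Since $ES(w\sin\Theta)=uw+Q(w)$, we have
$$
J(w)\le\min\{Q(w),\rho-uw\},\qquad J=Q\ \text{ on }[0,\bar w]. \tag{3}
$$
Hence the maximum is attained in $[0,\rho/u]$, is continuous in $(u,m)$, and lies in $(0,\rho)$. Also $\kappa^*(u)\le Q(\rho/u)$ and $J(w)\ge E\min\{\rho,Q(w\sin\Theta)\}-uw$. These give
$$
\lim_{u\to\infty}\kappa^*(u)=0,\qquad \lim_{u\to0}\kappa^*(u)=\rho. \tag{4}
$$

Set
$$
\alpha_n=uL^{1-2/\tau}.
$$
We say that $A_n$ *covers* $[\alpha_n,\bar\alpha]$ if $A_n\subset[L^{-2},\bar\alpha]$ and every point of $[\alpha_n,\bar\alpha]$ is within $L^{-3}$ of a point of $A_n$. A grid of $O(L^3)$ points is enough.

**Theorem 3.2.** *(a) If $\kappa>\kappa^*(u)$, there is $\varepsilon>0$ such that, for large $n$, some model in $\mathcal P_n(\kappa)$ with $\Sigma=I$ and $\mathcal M_0=\{1,2\}$ has*
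$$
\sup_{\alpha\ge\alpha_n}|\beta_1^\alpha|\le n^{-\rho-\varepsilon}.
$$

*(b) Let $\kappa<\kappa^*(u)$, let $\bar\alpha>0$ be a sufficiently small constant, and let $A_n$ cover $[\alpha_n,\bar\alpha]$. There is $\varepsilon>0$ such that, for large $n$, every model in $\mathcal P_n(\kappa)$ has*
$$
\min_{j\in\mathcal M_0}\sup_{\alpha\in A_n}|\beta_j^\alpha|\ge n^{-\rho+\varepsilon},\qquad \sum_{j=1}^p\sup_{\alpha\le\bar\alpha}|\beta_j^\alpha|^2\le C .
$$

In part (b), the slope at a particular $\alpha\in A_n$ may still vanish, by Theorem 3.1(a). The assertion is that the whole path cannot stay below the noise level.

### 3.2 Sample level results

The same exponent governs the procedure itself. This is our main result.

**Theorem 3.3.** *(a) Let $\kappa>\kappa^*(u)$ and let $\bar\alpha>0$ be any constant. There are models in $\mathcal P_n(\kappa)$, with $\Sigma=I$ and $\mathcal M_0=\{1,2\}$, for which the following holds on clean data with probability tending to one. At least $\sqrt p$ indices $j\notin\mathcal M_0$ satisfy*
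$$
\inf_{\alpha_n\le\alpha\le\bar\alpha}|\widehat\beta_j^\alpha|\;>\;\sup_{\alpha_n\le\alpha\le\bar\alpha}|\widehat\beta_1^\alpha|. \tag{5}
$$

*(b) Let $\kappa<\kappa^*(u)$, let $\bar\alpha$ and $A_n$ be as in Theorem 3.2(b), and put $\gamma_n=L^3n^{-\rho}$. For large $n$ and every model in $\mathcal P_n(\kappa)$,*
$$
P\Big(\mathcal M_0\subset\widehat{\mathcal M}_{A_n}(\gamma_n)\ \text{ and }\ |\widehat{\mathcal M}_{A_n}(\gamma_n)|\le n^{2\rho}\Big)\ge1-\frac2p .
$$
*This remains true if an adversary who sees the sample replaces up to $n^{1-\rho}$ responses by arbitrary values.*

Both parts apply to the customary list sizes $d=n-1$ and $d=\lfloor n/\log n\rfloor$. Under (5), $X_1$ is in none of the top-$d$ lists, and any threshold that retains it also retains $\sqrt p$ inactive covariates. On the event in (b), each thresholded set has fewer than $d$ members, so it lies inside the corresponding top-$d$ list.

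Combining Theorem 3.3 with (4) gives the two extreme regimes.

**Corollary 3.4.** *If the sets $A_n$ are uniformly bounded and $\inf A_n/L^{1-2/\tau}\to\infty$, then for every $\kappa>0$ there are models in $\mathcal P_n(\kappa)$ in which the pooled top-$n$ lists miss an active covariate with probability tending to one. If $A_n$ is a grid of mesh $L^{-3}$ on $[\underline\alpha_n,\bar\alpha]$, with $L^{-2}\le\underline\alpha_n=o(L^{1-2/\tau})$, then for every $\kappa<\rho$ and small enough $\bar\alpha$ the conclusion of Theorem 3.3(b) holds.*

For $\kappa^*(u)<\kappa<\rho$, the failure is caused by the robust loss. In our examples all covariates other than $X_2$ are random signs. By Bernstein's inequality their least squares slopes are uniformly within $O_P(n^{-\rho})$ of their covariances with $Y$. The slope of $X_2$ stays bounded away from zero. So ordinary SIS ranks both active covariates first with probability tending to one.

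## 4. Consequences for Robustness and Tuning

The influence of a corrupted response on the estimating equation is governed by $\sup|\psi_\alpha|=(e\alpha)^{-1/2}$. Consider the least robust fit in a tuning set that must detect all covariances of size $n^{-\kappa}$, $\kappa<\rho$. Theorems 3.1 and 3.2 give its best possible order.

| Tuning set | Smallest $\alpha$ | Largest $\sup\lvert\psi_\alpha\rvert$ |
|---|---|---|
| One value | $n^{-\kappa}$ | $n^{\kappa/2}$ |
| $k$ values | $n^{-\kappa/k}$ | $n^{\kappa/(2k)}$ |
| Fine grid or interval | $(\log n)^{1-2/\tau}$ | $(\log n)^{1/\tau-1/2}$ |

Pooling therefore reduces a polynomial loss of robustness to a logarithmic one, which is $\sqrt{\log n}$ when $\tau=1$.

Inequality (5) compares an infimum with a supremum. Averaging the absolute slopes over $\alpha$ therefore does not help, and neither does selecting an $\alpha\in[\alpha_n,\bar\alpha]$ for each covariate. A fitted marginal variance $\widehat\sigma_j^2$ only replaces $\alpha$ by $\alpha/\widehat\sigma_j^2$ in the slope fit, so it is covered whenever that ratio stays in $[\alpha_n,\bar\alpha]$.

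A sub-Gaussian linear predictor does not remove the loss either. The proof of Theorem 3.3(a) also works for $\tau=2$ and a fixed range $[\alpha_0,\bar\alpha]$, with $u=\alpha_0/(1+\alpha_0)$. In that case $S$ is linear, and $J$ is maximal where $\sqrt{1-\bar w^2/w^2}=2m/(2m+u)$. So (5) can occur whenever
$$
\kappa>\frac{2\rho}{\pi}\arcsin\frac{2m}{2m+u}.
$$

## 5. Discussion

Over the class $\mathcal P_n(\kappa)$, a guarantee for DPD-SIS based on marginal covariances is possible only if the tuning set approaches zero. Theorem 3.3 gives the necessary speed and the signal exponent attainable at that speed. Its threshold $\gamma_n$ does not depend on $\kappa$, $m$ or $\tau$.

The boundary concerns DPD-SIS, not all screening procedures. We have treated only the normal linear model, and the positive result allows corruption of responses but not of covariates. The two active covariates in our examples are uncorrelated but dependent. We leave open the case $\kappa=\kappa^*(u)$ and a matching positive result for $\tau=2$.

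## Appendix A. Slopes and Scores

Let $X$ be standardized, with $(X,U)$ independent of $Z$. Put $t=\alpha/(1+\alpha)$ and $R_t(a,b)=E\ell_t(\beta_{00}+U-a-bX)$. Integrating out $Z$ gives
$$
E\ell_\alpha(Y-a-bX)=\text{const}+(1+\alpha)^{-3/2}R_t(a,b). \tag{6}
$$

Call $X$ *regular at $t$, with centre $a_t$*, if $E\psi_t(U-a_t)=0$ and some convex set $D\subset\mathcal B$ has the following properties:

- $D$ contains $\theta^\circ=(\beta_{00}+a_t,0)$ and a stationary point $\theta^*$ of $R_t$;
- $\frac14I\preceq\nabla^2R_t\preceq I$ on $D$;
- $R_t\ge R_t(\theta^*)+1/40$ on $\mathcal B\setminus D$.

Then $\theta^*$ is the unique minimizer. Define the score $F(t)=E[X\psi_t(U-a_t)]$, so that $\nabla R_t(\theta^\circ)=(0,-F(t))^T$. If $H$ is the average Hessian on the segment from $\theta^\circ$ to $\theta^*$, then $\theta^*-\theta^\circ=H^{-1}(0,F(t))^T$. The slope is thus $(H^{-1})_{22}F(t)$, and
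$$
|F(t)|\le|\beta^\alpha|\le4|F(t)|. \tag{7}
$$
We write $F_j$ for the score of $X_j$. We shall use the bounds $|\psi_t'|\le1$ and $|\psi_t'(r)-1|\le\frac32tr^2$.

### A.1 Models with a prescribed score

**Lemma A.1.** *Suppose that $\beta_{00}=0$, $X\in\{-1,1\}$, $(X,U)$ has the law of $(-X,-U)$, and $E[(1+U^2)I(|U|>1/8)]\le1/100$. Then $X$ is regular at every $t\in[0,1]$, with centre $0$.*

*Proof.* Let $R^+(x)=E[\ell_t(U-x)\mid X=1]$. By symmetry, $E\psi_t(U)=0$, the moment bound also holds given $X=1$, and
$$
R_t(a,b)=\tfrac12\{R^+(b+a)+R^+(b-a)\}.
$$
We have $R^+(0)\le1/128+1/200<0.013$. For $|x|\ge1/2$ we have $R^+(x)\ge0.99\,\ell_1(3/8)>0.067$. Since $\psi_t'\ge1/2$ on $[-5/8,5/8]$, we also have $1/4\le(R^+)''\le1$ on $[-1/2,1/2]$. So $D=\{|a|+|b|\le1/2\}$ has the required properties. $\square$

For a signed measure $v$, write $\widehat v(t)=\int e^{-tx}v(dx)$.

**Lemma A.2.** *There is $c_0=c_0(m,\tau)>0$ with the following property. Let $v$ be a finitely supported signed measure on $[1,\infty)$ with $\int e^Qd|v|\le c_0$ and $\widehat v(0)>0$. Then there is a model satisfying (C1)–(C2), with finitely valued covariates, $\Sigma=I$ and $\mathcal M_0=\{1,2\}$, in which*
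$$
\mathrm{Cov}(Y,X_1)=\widehat v(0),\qquad \mathrm{Cov}(Y,X_2)\ge\tfrac1{10},\qquad |\beta_1^\alpha|\le4\Big|\widehat v\Big(\frac{\alpha}{1+\alpha}\Big)\Big|\quad(\alpha\ge0).
$$

*Proof.* Write $v=\sum v_i\delta_{x_i}$. Let $V$ equal $\mathrm{sgn}(v_i)\sqrt{2x_i}$ with probability $|v_i|/\sqrt{2x_i}$, and split the remaining probability equally between $\pm1/8$. Then $E\psi_t(V)=\widehat v(t)$. For small $c_0$ we have $E[(1+V^2)I(|V|>1/8)]\le10^{-3}$, and hence $\mathrm{sd}(V)\ge1/10$.

Let $X_1,X_3,\dots,X_p$ be independent random signs, independent of $V$. Set
$$
X_2=X_1\frac{V-EV}{\mathrm{sd}(V)},\qquad \beta_{01}=EV,\qquad \beta_{02}=\mathrm{sd}(V),
$$
with all other coefficients zero. Then $U=X_1V$ and $\Sigma=I$, so the covariances with $Y$ equal the coefficients. Moreover $Ee^{m|U|^\tau}\le e^m+c_0$ and $|X_2|\le10(|U|+1)$, so (C1)–(C2) hold for large $K$. Lemma A.1 applies to $X_1$, and $F_1(t)=E\psi_t(V)=\widehat v(t)$. Now use (7). $\square$

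### A.2 The score of a general model

In general the centre $a_t$ moves with $t$, and $F_j$ is not a plain Laplace transform. We handle this by a Wiener–Lévy type argument.

For $\eta\in(0,1)$, let $\mathcal A(m,\eta)$ consist of the functions on $[0,\eta]$ of the form $f(t)=\sum_{k\ge0}t^k\widehat v_k(t)$, with signed measures $v_k$ on $[0,\infty)$, for which
$$
\|f\|=\inf\sum_{k\ge0}\eta^k\int e^{Q}d|v_k|<\infty .
$$
The infimum is over all such representations. Absolutely convergent series converge in this norm, and $Q$ is subadditive, so $\mathcal A(m,\eta)$ is a Banach algebra. We have $\|1\|=1$ and $\|t\|\le\eta$.

Each $f$ extends analytically to $\{\mathrm{Re}\,t>0,\ |t|<\eta\}$, where $|f|\le\|f\|$. Because $e^Q$ dominates every polynomial, termwise differentiation gives
$$
\sup_{[0,\eta/2]}|f^{(k)}|\le C_k\|f\|. \tag{8}
$$

**Lemma A.3.** *Assume (C1)–(C2) and let $0<m'<m$. For a sufficiently small constant $\eta$, every $X_j$ is regular at every $t\in[0,\eta]$. Moreover,*
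$$
F_j(0)=\mathrm{Cov}(Y,X_j),\qquad \|F_j\|_{\mathcal A(m',\eta)}\le C,\qquad \sum_j\sup_{t\le\eta/2}F_j(t)^2\le C .
$$

*Proof.* We work in $\mathcal A(m',\eta)$. Put $\mu_k(t)=E[U^ke^{-tU^2/2}]$ and $\mu_{jk}(t)=E[X_jU^ke^{-tU^2/2}]$. These are Laplace transforms in the variable $U^2/2$. Use $|U|^k\le k!\,\delta^{-k}e^{\delta|U|}$ with $\delta<m-m'$, together with $\tau\ge1$ and Hölder's inequality. This gives
$$
\|\mu_k\|+\|\mu_{jk}\|\le E\big[(1+|X_j|)|U|^ke^{m'|U|^\tau}\big]\le C^{k+1}k!,
$$
with $C$ independent of $\eta$. The identity $e^{-tx}-1=-t\int_0^xe^{-ty}dy$ and $EU=0$ further give $\|\mu_0-1\|+\|\mu_1\|\le C\eta$.

Expanding $e^{taU}$ shows that $E\psi_t(U-a)=0$ is equivalent to
$$
a=\mu_1+a(1-\mu_0)+\sum_{k\ge1}\frac{(ta)^k}{k!}(\mu_{k+1}-a\mu_k).
$$
On the unit ball of the algebra, the right side has norm $O(\eta)$ and Lipschitz constant $O(\eta)$ as a function of $a$. For small $\eta$ it therefore has a fixed point $t\mapsto a_t$ of norm at most one, and $a_0=0$. Then
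$$
F_j=e^{-ta^2/2}\sum_{k\ge0}\frac{(ta)^k}{k!}(\mu_{j,k+1}-a\mu_{jk})
$$
has bounded norm, and $F_j(0)=EX_jU=\mathrm{Cov}(Y,X_j)$.

The bounds on $\psi_t'$ give $(1-Ct)I\preceq\nabla^2R_t\preceq I$ on $\mathcal B$. Decrease $\eta$ so that $1-C\eta\ge1/4$. By strong convexity, the minimizer over $\mathcal B$ is within $4|F_j(t)|\le4(EU^2+1)^{1/2}$ of $\theta^\circ$. It is therefore interior for large $B$, and regularity holds with $D=\mathcal B$.

Finally let $\xi_t=\psi_t(U-a_t)$. By (8) applied to $a$, we have $|\partial_t\xi_t|\le C(1+|U|^3)$ on $[0,\eta/2]$. Every square-integrable $\xi$ satisfies $\sum_j(EX_j\xi)^2\le\Lambda_{\max}(\Sigma)E\xi^2$. Apply this to $\xi_0$ and $\partial_t\xi_t$ in the inequality
$$
\sup_{t\le\eta/2}F_j(t)^2\le2F_j(0)^2+\eta\int_0^{\eta/2}F_j'(t)^2dt. \qquad\square
$$

## Appendix B. The Extrapolation Problem

Write $W=L^{2/\tau}$ and $\kappa^*=\kappa^*(u)$, so that $\alpha_n=uL/W$. Under the scaling $x=Ww$, $t=\sigma L/W$, we have $e^{-tx}=n^{-\sigma w}$ and $e^{Q(x)}=n^{Q(w)}$.

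**Proposition B.1.** *Fix $\varepsilon\in(0,1/8)$ and $0<\eta'<\eta<1$. The following hold for large $n$.*

*(a) There is a finitely supported signed measure $v$ on $[1,\infty)$ with*
$$
\int e^Qd|v|\le n^{-\varepsilon/2},\qquad \widehat v(0)\ge n^{-\kappa^*-3\varepsilon},\qquad \sup_{t\ge uL/W}|\widehat v(t)|\le n^{-\rho-\varepsilon/2}.
$$
*This part also holds for $\tau=2$.*

*(b) Let $T\subset[0,\eta]$ contain a point within $L^{-3}$ of each point of $[uL/W,\eta']$. Then every $f\in\mathcal A(m,\eta)$ satisfies*
$$
|f(0)|\le n^{-\kappa^*+6\varepsilon}\Big(\|f\|+n^\rho\sup_T|f|\Big).
$$

### B.1 A Green potential and its nodes

Let $g(w,s)=\log|(w+s)/(w-s)|$, and define
$$
h(s)=\frac2{\pi^2}\int_s^{\bar w}\frac{yS'(y)}{s\sqrt{y^2-s^2}}\,dy,\qquad G(w)=\int_0^{\bar w}g(w,s)h(s)\,ds .
$$
The function $h$ is positive on $(0,\bar w)$ and bounded outside any neighbourhood of $0$. We use the classical integral
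$$
\int_0^{\pi/2}\log\left|\frac{1+z\sin\theta}{1-z\sin\theta}\right|\frac{d\theta}{\sin\theta}=\pi\arcsin\min(z,1),\qquad z>0 .
$$
For $z<1$ it follows by differentiating in $z$. For $z\ge1$, continue that identity analytically through the upper half-plane and take real parts.

Fubini's theorem and the substitution $s=y\sin\theta$ now give, for $w>0$,
$$
G(w)=\int_0^{\bar w}P(w\sin\Theta\le y)\,S'(y)\,dy=\rho-uw-J(w). \tag{9}
$$

For a small constant $s_0>0$, let $G_0(w)=\int_{s_0}^{\bar w}g(w,s)h(s)\,ds$. If $s_0<s_1\le w$, then
$$
0\le G(w)-G_0(w)\le\int_0^{s_0}g(s_1,s)h(s)\,ds, \tag{10}
$$
and the right side tends to zero with $s_0$.

Put $w_0=s_0$ and $N=\lfloor L\int_{s_0}^{\bar w}h\rfloor$. Define nodes $w_1<\dots<w_N\le\bar w$ by $\int_{w_{i-1}}^{w_i}h=1/L$. Then $w_N\to\bar w$, and $L^{-1}\sum_{i\ge1}\delta_{w_i}$ converges weakly to $h(s)\,ds$ on $[s_0,\bar w]$.

The function $g(w_i,\cdot)$ is nonnegative, increasing to the left of $w_i$ and decreasing to its right. Comparing each other node with the adjacent interval on the side of $w_i$ gives
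$$
\sum_{1\le i'\le N,\ i'\ne i}g(w_i,w_{i'})\le LG(w_i). \tag{11}
$$
If complex numbers $z_n$ tend to $w\in[0,\infty)$, then
$$
\liminf_n\frac1L\sum_{i=1}^Ng(z_n,w_i)\ge G_0(w). \tag{12}
$$
To see this, apply weak convergence to the continuous kernel $\min(g,C)$ and let $C\to\infty$.

### B.2 Proof of Proposition B.1(a)

By (10), choose $s_0$ so that $G-G_0\le\varepsilon$ on $[\bar w,\infty)$. Let $c_i$ be the residue at $w_i$ of
$$
\Phi(w)=\frac{n^{uw}}{(w+w_1)(w+w_2)}\prod_{i=1}^N\frac{w+w_i}{w-w_i},
$$
and put $v=n^{-\rho-\varepsilon}\sum_ic_i\delta_{Ww_i}$. This is supported in $[1,\infty)$ for large $n$.

*The weighted mass.* By (11), (9) and (3),
$$
|c_i|\le Cn^{uw_i+G(w_i)}=Cn^{\rho-Q(w_i)}.
$$
So $\int e^Qd|v|\le CNn^{-\varepsilon}\le n^{-\varepsilon/2}$.

*The transform on the half-line.* For $\sigma\ge u$, the function $n^{-\sigma w}\Phi(w)$ is $O(|w|^{-2})$ at infinity in the right half-plane. At $w=\mathrm iy$ its modulus is at most $(y^2+s_0^2)^{-1}$. The residue theorem gives $|\sum_ic_in^{-\sigma w_i}|\le1/(2s_0)$, which proves the third claim.

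*The transform at zero.* The sum $\sum_ic_i$ is the constant Laurent coefficient, on $|w|>w_N$, of
$$
\Psi(w)=w\Phi(w)=w^{-1}e^{Luw}\prod_{i\ge3}(1+w_i/w)\prod_{i\ge1}(1-w_i/w)^{-1}=\sum_{k\in\mathbb Z}\Psi_kw^k .
$$
All the coefficients $\Psi_k$ are positive. The function $\Psi$ diverges at both ends of $(w_N,\infty)$, so it has a minimizer $r_n$ there. Since $\Psi(2\bar w)\le n^C$ and $\Psi(r)\ge rn^{ur}/(r+\bar w)^2$, the sequence $r_n$ is bounded. Its limit points lie in $[\bar w,\infty)$, so (12) and (9) give
$$
\Psi(r_n)\ge n^{\rho-\kappa^*-\varepsilon-o(1)}.
$$

Let $\nu$ be the integer random variable with $P(\nu=k)=\Psi_kr_n^k/\Psi(r_n)$. It has mean zero because $\Psi'(r_n)=0$. By the product formula, $\nu+1$ is a Poisson variable of mean $Lur_n$ minus a sum of independent Bernoulli and geometric variables. The means of the subtracted variables add up to less than $Lur_n$, so $\mathrm{Var}(\nu)=O(L^2)$.

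The law of $\nu$ is log-concave, being a convolution of log-concave laws. Jensen's inequality for the piecewise linear interpolant of $\log P(\nu=k)$ gives
$$
\log P(\nu=0)\ge-\mathrm{Ent}(\nu)\ge-\tfrac12\log\{2\pi e(\mathrm{Var}(\nu)+1/12)\}.
$$
Here $\mathrm{Ent}$ is Shannon entropy, and the last step is the Gaussian maximum entropy bound applied to $\nu$ plus an independent uniform variable on $(0,1)$. Hence $\sum_ic_i=\Psi_0\ge c\Psi(r_n)/L$, which proves the second claim. $\square$

### B.3 Proof of Proposition B.1(b)

Choose $r>\bar w$ with $J(r)\ge\kappa^*-\varepsilon$, and then $0<s_1<\min(\bar w,\varepsilon r)$. By (10), choose $s_0<s_1$ so that $G-G_0\le\varepsilon$ on $[s_1,\infty)$. In this proof let
$$
\Phi(z)=n^{uz}\Big(1+\frac{s_1}z\Big)^{\lceil L\rceil}\prod_{i=1}^N\frac{z+w_i}{z-w_i}.
$$

**Step 1: an approximation to the constant 1.** We have $|\Phi|\ge1$ on $\mathrm{Re}\,z\ge0$. Weak convergence and (9) give $\Phi(r)\le\Gamma:=n^{\rho-\kappa^*+3\varepsilon}$. If $z_n\to w\in[0,\infty)$, then (12) gives
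$$
\liminf_n L^{-1}\log|\Phi(z_n)|\ge uw+\log(1+s_1/w)+G_0(w)\ge\rho-Q(w)-\varepsilon. \tag{13}
$$
For $w\ge s_1$ the last inequality follows from (9) and (3). For $w<s_1$ it follows from $\log2>\rho$.

The Laurent series of $\Phi$ on $|z|>\bar w$ has nonnegative coefficients. Split it as $\Phi_++\Phi_-$, where $\Phi_-$ collects the negative powers. Then $\Phi_+$ is entire, and $\Phi_-$ is the sum of the principal parts of $\Phi$, a rational function. Put $\varphi=\Phi_-/\Phi$. Positivity of the coefficients yields
$$
|1-\varphi(z)|\le\frac\Gamma{|\Phi(z)|}\quad(|z|\le r),\qquad |\varphi(z)|\le\frac r{|z|}\,\frac\Gamma{|\Phi(z)|}\quad(|z|\ge r). \tag{14}
$$

Let $\delta_n=L/(\eta W)$, which tends to zero because $\tau<2$. We claim that, for large $n$,
$$
|1-\varphi(z)|\le n^{Q(w)-\kappa^*+5\varepsilon}\qquad\text{whenever } w\ge0,\ |z-w|\le\delta_n. \tag{15}
$$
If $Q(w)\ge\rho$, then $\mathrm{Re}\,z\ge0$, and the bound $|1-\varphi(z)|\le1+\Gamma$ suffices. On the compact set $\{Q\le\rho\}$, (13) gives $\Gamma/|\Phi(z)|\le n^{Q(w)-\kappa^*+4\varepsilon+o(1)}$ uniformly. By (14), an additional term $1$ is needed only when $|z|\ge r$. In that case
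$$
Q(w)\ge Q(r)-o(1)\ge J(r)-o(1)\ge\kappa^*-\varepsilon-o(1),
$$
so this term is also absorbed. This proves (15).

**Step 2: a Laplace representation.** The function $n^{uz}\varphi(z)$ is rational and vanishes at infinity. Its poles lie among $-s_1,-w_1,\dots,-w_N$. By partial fractions, there is a function $\omega$ with
$$
\varphi(z)=\int_u^\infty n^{-\sigma z}\omega(\sigma)\,d\sigma,\qquad \mathrm{Re}\,z>-s_0 .
$$
Plancherel's identity reads
$$
\int\omega(\sigma)^2n^{-2\sigma x}d\sigma=\frac L{2\pi}\int|\varphi(x+\mathrm iy)|^2dy .
$$
At $x=0$, (14) gives $\|\omega\|_2\le C\sqrt L\,\Gamma$. On the line $x=-s_0/2$ we have $1/|\Phi|\le n^{us_0/2}3^N$, so (14) gives $\int\omega^2n^{\sigma s_0}d\sigma\le n^C$. By the Cauchy–Schwarz inequality, there is a constant $M>u$ such that
$$
\int_M^\infty|\omega|\,n^{\sigma s_0/4}d\sigma\le\frac1n,\qquad \int_u^M|\omega|\,d\sigma\le n^{\rho-\kappa^*+4\varepsilon}\le n. \tag{16}
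$$
Hence $\varphi_M(z)=\int_u^Mn^{-\sigma z}\omega(\sigma)\,d\sigma$ satisfies (15) with an extra factor $2$.

**Step 3: extrapolation from an interval.** Define
$$
\mathcal Lf=f(0)-\int_u^Mf(\sigma L/W)\,\omega(\sigma)\,d\sigma .
$$
For $f(t)=t^ke^{-tx}$ with $x=Ww$, we have $\mathcal Lf=(-W)^{-k}(1-\varphi_M)^{(k)}(w)$. If $k\le L$, then $k!\,(W\delta_n)^{-k}\le\eta^k$, and Cauchy's estimate gives
$$
|\mathcal Lf|\le2n^{-\kappa^*+5\varepsilon}\eta^ke^{Q(x)}.
$$
If $k>L$, the same bound follows from $|\mathcal Lf|\le n(ML/W)^k\le n\eta^ke^{-2k}\le\eta^k/n$.

Integrate these bounds against the measures representing a general $f$, and use (16). With $I_n=[uL/W,ML/W]$, we obtain
$$
|f(0)|\le2n^{-\kappa^*+5\varepsilon}\Big(\|f\|+n^\rho\sup_{I_n}|f|\Big). \tag{17}
$$

**Step 4: passage to the grid.** Let $\Delta=L^{-3}$ and $q=\lceil L/\sqrt{\log L}\rceil$. For $t\in I_n$, pick $t_i\in T$ with $|t_i-t-3i\Delta|\le\Delta$, for $i=1,\dots,q$. Then $|t_i-t|\le4i\Delta$ and $|t_i-t_{i'}|\ge|i-i'|\Delta$. So the $i$th Lagrange weight at $t$ is at most $4^q\binom qi$ in absolute value, and the absolute weights sum to at most $8^q=n^{o(1)}$.

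Apply Cauchy's estimate on discs of radius $uL/(2W)\ge u/(2L)$. It bounds the interpolation error by
$$
\|f\|(2L/u)^q(4q\Delta)^q\le\|f\|\{8/(uL)\}^q\le\|f\|/n .
$$
Thus $\sup_{I_n}|f|\le n^{o(1)}\sup_T|f|+\|f\|/n$. Substituting into (17) completes the proof. $\square$

## Appendix C. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** For (a), let $t_i=\alpha_i/(1+\alpha_i)$, and define $v$ on $\{1,\dots,k+1\}$ by
$$
\widehat v(t)=c\,e^{-t}\prod_{i=1}^k(e^{-t}-e^{-t_i}),\qquad c=c_02^{-k}e^{-Q(k+1)} .
$$
Then $\int e^Qd|v|\le c_0$ and $\widehat v(t_i)=0$. Since $1-e^{-t_i}\ge\min(\alpha_i,1)/4$, Lemma A.2 gives the result.

For (b), interpolate $F_j$ at the points $t_i=i\alpha/(1+i\alpha)$. For small $\alpha$ they lie in $[0,k\alpha]$ and are $\alpha/4$-separated, so their Lagrange weights at $0$ are bounded. By Lemma A.3 and (8), the interpolation error is $O(\alpha^k)$. Now use (7). $\square$

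**Proof of Theorem 3.2.** For (a), use continuity to choose $u'<u$ and $\varepsilon\in(0,1/8)$ with $\kappa^*(u')+3\varepsilon<\kappa$. For large $n$, $\alpha\ge\alpha_n$ implies $\alpha/(1+\alpha)\ge u'L/W$. Apply Lemma A.2 to the measure given by Proposition B.1(a) for $u'$. The resulting model satisfies (C3), and $\sup_{\alpha\ge\alpha_n}|\beta_1^\alpha|\le4n^{-\rho-\varepsilon/2}$. This is the claim, with a smaller $\varepsilon$.

For (b), choose $m'<m$ so that the exponent $\kappa'$ obtained from (2) with $m'$ still exceeds $\kappa$. Take $\eta$ from Lemma A.3, $\bar\alpha\le\eta/2$, and $\varepsilon=(\kappa'-\kappa)/8$. The map $\alpha\mapsto\alpha/(1+\alpha)$ is 1-Lipschitz. So the image $T$ of $A_n$ meets the hypothesis of Proposition B.1(b) with $\eta'=\bar\alpha/(1+\bar\alpha)$. For $j\in\mathcal M_0$ we get
$$
n^{-\kappa}\le|F_j(0)|\le n^{-\kappa-2\varepsilon}\Big(C+n^\rho\sup_T|F_j|\Big).
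$$
Hence $\sup_T|F_j|\ge n^{-\rho+\varepsilon}$ for large $n$. Both claims now follow from (7) and Lemma A.3. $\square$

## Appendix D. Proof of Theorem 3.3

**Lemma D.1.** *Let $X$ be as in Appendix A, with $Ee^{|X|/K}\le K$, and regular at $\alpha/(1+\alpha)$ for all $\alpha\in[L^{-2},\bar\alpha]$. Let $L\le x\le2\log p$. For large $n$, with probability at least $1-e^{-x}$,*
$$
\sup_{L^{-2}\le\alpha\le\bar\alpha}|\widehat\beta^\alpha-\beta^\alpha|\le CL\sqrt{x/n}.
$$
*With probability at least $1-2e^{-x}$, the same bound with $CL^2n^{-\rho}$ added holds for all replacements of up to $n^{1-\rho}$ responses.*

*Proof.* The gradient of the averaged sample criterion is $-n^{-1}\sum_i\psi_\alpha(y_i-a-bx_i)(1,x_i)^T$. Since $|\psi_\alpha|\le L$, its summands have sub-exponential norm $O(L)$. Since $|\partial_\alpha\psi_\alpha|\le C\alpha^{-3/2}$, they are Lipschitz in $(a,b,\alpha)$ with constant $CL^3(1+x_i^2)$. Also $\max_i|x_i|\le n^2$ outside an event of probability at most $nKe^{-n^2/K}$.

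Apply Bernstein's inequality on a net of mesh $n^{-6}$, which has $O(n^{18})$ points. With probability at least $1-e^{-x}$, the gradient is then within $e_n=CL\sqrt{x/n}$ of its mean, uniformly over $\mathcal B\times[L^{-2},\bar\alpha]$.

Replacing $n^{1-\rho}$ responses changes the gradient by at most
$$
CL\Big\{n^{-\rho}(1+2KL)+\frac1n\sum_i|x_i|\,I(|x_i|>2KL)\Big\}.
$$
The last average has mean $O(1/n)$. By Bernstein's inequality it is at most $C\sqrt{x/n}$ with probability at least $1-e^{-x}$. In the corrupted case we may therefore take $e_n=C(L\sqrt{x/n}+L^2n^{-\rho})$.

In both cases $e_n\to0$. Increments of the sample and population criteria over $\mathcal B$ thus differ by $o(1)$, so every sample minimizer $\widehat\theta$ lies in $D$. The sample gradient at $\widehat\theta$ has nonpositive inner product with $\widehat\theta-\theta^*$. By (6) and strong convexity on $D$, it follows that $\|\widehat\theta-\theta^*\|\le4(1+\bar\alpha)^{3/2}e_n$. $\square$

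**Part (a).** Use the models constructed for Theorem 3.2(a), with the $\varepsilon$ of that statement. All suprema and infima below are over $\alpha\in[\alpha_n,\bar\alpha]$. Choose $\rho<\rho'<\min(\rho+\varepsilon,1/2)$ and put $\vartheta=n^{-\rho'}$. Lemma D.1 with $x=L$ gives $\sup|\widehat\beta_1^\alpha|=o_P(\vartheta)$.

Introduce an auxiliary sign $X^\dagger$ with
$$
P(X^\dagger=\pm1\mid X_1,X_2,Z)=\tfrac12\{1\pm\vartheta\,\mathrm{sgn}(U)\}.
$$
Lemma A.1 applies to $X^\dagger$. Its score is $\vartheta E|\psi_t(U)|\ge\vartheta/9$ for all $t\in[0,1]$.

Let $\mathcal F$ be generated by $(y_i,x_{i1},x_{i2})_{i\le n}$. Let $\mathcal E\subset\{-1,1\}^n$ be the $\mathcal F$-measurable set of columns for which every minimizing slope, at every $\alpha$ in the range, has absolute value at least $\vartheta/10$. By (7) and Lemma D.1, the sample column of $X^\dagger$ belongs to $\mathcal E$ with probability tending to one. So, with probability tending to one, it does so with conditional probability at least $1/2$ given $\mathcal F$.

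The conditional law of that column has density $\prod_i\{1+\vartheta x_i\,\mathrm{sgn}(U_i)\}$ relative to the uniform law on $\{-1,1\}^n$. This density has second moment $(1+\vartheta^2)^n$. By the Cauchy–Schwarz inequality, $\mathcal E$ has uniform probability at least
$$
\tfrac14e^{-n\vartheta^2}=p^{-o(1)},
$$
because $n\vartheta^2=n^{1-2\rho'}=o(\log p)$.

Given $\mathcal F$, the $p-2$ inactive columns are independent and uniform. The number that fall in $\mathcal E$ is therefore binomial with mean at least $p^{1-o(1)}$, and it exceeds $\sqrt p$ with probability tending to one. Since $\sup|\widehat\beta_1^\alpha|<\vartheta/10$ with probability tending to one, these columns satisfy (5).

**Part (b).** Apply Lemma D.1 with $x=2\log p$ to every $X_j$. With probability at least $1-2/p$, all slopes at all $\alpha\in A_n$ are estimated within $CL^2n^{-\rho}\le\gamma_n/2$, whatever the corruption.

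On this event, the first bound of Theorem 3.2(b) shows that every active covariate is selected. Every selected $j$ has $\sup_{\alpha\le\bar\alpha}|\beta_j^\alpha|\ge\gamma_n/2$. By the second bound, there are at most $4C\gamma_n^{-2}\le n^{2\rho}$ such indices. $\square$
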